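\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Ragn}{R^{\mathrm{agn}}_T}
\newcommand{\Rreal}{R^{\mathrm{real}}_T}
\newcommand{\Pkey}{\Pi_{\mathrm{key}}}
\newcommand{\Prev}{\Pi_{\mathrm{rev}}}

\title{Realizability Can Make Contextual Bandit Learning\\ Quadratically Faster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual bandit learning, competing with $N$ policies over $K$ actions costs regret of order $\sqrt{KT\ln N}$. For the hardest policy class this essentially remains true under realizability. We ask whether there is any policy class for which realizability lowers the minimax regret, \emph{whichever} regressors induce the class. We give three results for a class of keyword-triggered policies. First, under realizability a new algorithm has regret $\tilde\order(\sqrt{(K+\ln N)T})$, without access to any regressors. Second, without realizability every algorithm has regret $\sqrt{KT\ln N}$, up to a subpolynomial factor. Third, no policy class has a larger gap, up to the same factors. Thus realizability alone can remove the polynomial dependence on $K$ when $K\le\ln N$, and the largest possible price of doing without it is quadratic.
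\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, picks an action, and learns the reward of that action only. Sponsored search is a typical case. The context is a query containing a few keywords, and the learner shows either one of $K$ ads or a default page. A natural policy consists of an ad and a list of keywords that trigger it.

The learner is judged by its \emph{regret} over $T$ rounds against the best of $N$ policies. With no assumption on the rewards (the \emph{agnostic} case), regret $\order(\sqrt{KT\ln N})$ is achievable \citep{auer02}. The product $K\ln N$ is expensive. It is what we would pay if every action needed a training set of its own.

\citet{agarwal12} asked whether one can learn faster under \emph{realizability}, which says that the policies are the greedy policies of a class of regressors containing the true expected reward. They gave two partial answers. For one policy class, consisting of all maps on about $\ln N/\ln K$ contexts, realizability does not help. On the other hand, given a reward distribution, one can build regressors whose errors are so large that the regret becomes constant. The first answer concerns one unfavorable policy class, and the second concerns one favorable regressor class. Neither tells us what the assumption itself is worth. For that, we should fix the policies and let the regressors be the least favorable ones that induce them. All that remains of realizability is then that some policy picks a best action in every context.

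There are good reasons to expect this to be worth nothing. In supervised classification, the minimax lower bound already holds when the Bayes classifier belongs to the class \citep{devroye95}. The standard hard instances for bandits likewise plant a policy that is optimal everywhere.

We show that the assumption can be worth as much as elementary lower bounds permit. For keyword-triggered policies on short queries, with $K$ and $\ln N$ polynomially related, the minimax regret is
\[
\tilde\order\Bigl(\sqrt{(K+\ln N)\,T}\Bigr)\ \text{ with realizability,}
\qquad
\sqrt{(K\ln N)^{1-o(1)}\,T}\ \text{ without it.}
\]
For $K\le\ln N$, the first rate matches the rate under full information up to logarithms. For $K\approx\ln N$, the coefficient of $\sqrt T$ is essentially squared when the assumption is dropped. We also show that it is never more than squared, for any policy class, up to a logarithm. To our knowledge, no polynomial gap between these two minimax regrets was known for any class.

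Work since 2012 has made realizable learning efficient \citep{foster20,simchilevi22} and has replaced $K$ by structural parameters of the regressors \citep{chen24,qin26}. The general upper bounds in that literature multiply an exploration cost by an estimation cost. For the least favorable regressors inducing our policies, these costs are at least of order $K$ and $\ln N$. \citet{erez26} reduce the dependence on $K$ when reward vectors are sparse, which we do not assume. The formulation closest to ours is that of \citet{frsx20}. They also take the worst case over regressors inducing a given policy class, and they determine when logarithmic regret is possible under a gap condition.

Our algorithm, Policy Patching, uses realizability in one place. If a policy is optimal in every context, then every piece of it improves every other policy, even if the pieces overlap. So it suffices to search for pieces that depend on a single keyword. An action can be screened for such pieces on a few random keywords, at far less than the cost of learning where to play it. The outer loop is in the spirit of boosting \citep{schapire90} and conservative policy iteration \citep{kakade02}. The screening follows Levin's work investment strategy \citep[see][]{goldreich17}. The idea that a value can be estimated with less data than is needed to attain it appears in \citet{blum18} and \citet{kong18}.

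Section~\ref{sec:setup} defines the problem. Sections~\ref{sec:algo} and~\ref{sec:analysis} present and analyze the algorithm, and Section~\ref{sec:lb} proves the agnostic lower bound. Section~\ref{sec:tight} shows that the resulting gap is the largest possible. Section~\ref{sec:reverse} shows that the gap disappears if the keywords block the ad instead of triggering it. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Setup}
\label{sec:setup}

The actions are $0,1,\dots,K$, and we call action $0$ the \emph{default}. In round $t$, a context $x_t$ and a reward vector $r_t\in[0,1]^{K+1}$ are drawn independently of the past from an unknown distribution $D$. The learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Write
\[
f^*(x,a)=\E[r(a)\mid x],\qquad
\Delta(x,a)=\max_{a'}f^*(x,a')-f^*(x,a)\ \ge 0 .
\]
For a possibly randomized policy $\pi$, let $\Delta(x,\pi)$ be the mean of $\Delta(x,a)$ over $a\sim\pi(x)$, and let $\rho(\pi)=\E_x\Delta(x,\pi)$. The expected regret against a finite policy class $\Pi$ is
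\[
\E\sum_{t=1}^T\Delta(x_t,a_t)-T\min_{\pi\in\Pi}\rho(\pi).
\]

\begin{assumption}[Realizability]
\label{ass:real}
Some $\pi^*\in\Pi$ has $\rho(\pi^*)=0$.
\end{assumption}

\citet{agarwal12} assume that $f^*$ lies in a known class $F$ whose greedy policies form $\Pi$. This implies Assumption~\ref{ass:real}. An upper bound under Assumption~\ref{ass:real} therefore holds for all such $F$ at once, whatever their size.

Let $\Ragn(\Pi)$ be the minimax expected regret over all $D$. Let $\Rreal(\Pi)$ be the minimax expected regret over those $D$ that satisfy Assumption~\ref{ass:real}. In both cases the learner may choose its actions in any way.

Our main class has $d$ keywords. A context is a set $x\subseteq\{1,\dots,d\}$ with $1\le|x|\le s$. For $j\in\{1,\dots,K\}$ and $S\subseteq\{1,\dots,d\}$, define
\[
\pi_{j,S}(x)=\begin{cases} j&\text{if }x\cap S\neq\emptyset,\\ 0&\text{otherwise.}\end{cases}
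\]
We write $\Pkey$ for the class of these policies. Its size $N$ satisfies $\ln N=\Theta(d+\ln K)$. Throughout, $K,d,T\ge2$.

\section{Algorithm}
\label{sec:algo}

Policy Patching maintains a randomized \emph{baseline} policy $\pi$ and improves it in phases. In every round it draws one keyword uniformly from the context, which we call the \emph{tag} of the round. The contexts containing different keywords overlap, but the tags partition the rounds.

A phase first looks for an action that beats the baseline on some of the tags (Steps 1--2). The advantage may be small and widespread, or large and rare. Each action therefore gets a few long trials and many short ones. A trial that is losing is stopped early, which keeps its regret small.

The phase then learns where to play the selected action, or where to fall back to the default (Steps 3--4). This is the only part that learns a whole set of keywords. It involves just three arms, so its cost is not multiplied by $K$.

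\begin{algorithm}[H]
\caption{Policy Patching}
\textbf{Input:} $K$, $d$, $s$, $T$.\\[3pt]
\textbf{Notation:}\\
$L=\lceil3\ln(KdT)\rceil$ and $B_\epsilon=300(K+d)L^2/\epsilon^2$.\\
To \emph{follow $\pi$} is to draw $a_t\sim\pi(x_t)$ with fresh randomness, independent of the tag.\\
A \emph{trial} $(g,a)$ at level $\delta$ uses rounds with tag $g$ in pairs. It plays $a$ in the first round of a pair and follows $\pi$ in the second. It then adds the first reward minus the second to a running total. It stops and fails as soon as the total is at most $-16L/\delta$. Otherwise it stops after $32L/\delta^2$ pairs, and it \emph{succeeds} if the total is then at least $16L/\delta$.\\[3pt]
\textbf{Algorithm:}\\
Let $\pi$ be the policy that always plays $0$.\\
For $\epsilon=1,\frac12,\frac14,\dots$, run the following phase $512s$ times:
\begin{enumerate}
\item For each level $\delta=1,\frac12,\dots,\epsilon$:
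 \begin{enumerate}
 \item For each $a\in\{1,\dots,K\}$, follow $\pi$ for $L\delta/\epsilon$ rounds. For each of these rounds, open a trial $(g,a)$, where $g$ is its tag.
 \item For $B_\epsilon$ rounds, give the round to the oldest unfinished trial with the same tag, and follow $\pi$ if there is none. Then discard all unfinished trials.
 \end{enumerate}
\item Let $\hat a\in\{1,\dots,K\}$ have the most successes in Step 1.
\item Run Exp4 for $B_\epsilon$ rounds with the three arms $\hat a$, $0$ and ``follow $\pi$''. Use two experts for each $S\subseteq\{1,\dots,d\}$:\\
 \hspace*{1em}(i) play $\hat a$ if the tag is in $S$, and otherwise follow $\pi$;\\
 \hspace*{1em}(ii) play $0$ if $x\cap S=\emptyset$, and otherwise follow $\pi$.
\item Replace $\pi$ by the following policy $\pi'$: draw a tag, pick one of the rounds of Step 3 uniformly, and act with the weights that Exp4 held at the start of that round.
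\end{enumerate}
\end{algorithm}

\section{Regret Analysis}
\label{sec:analysis}

We prove a bound that also allows Assumption~\ref{ass:real} to hold only approximately. Let $\pi^*=\pi_{j^*,S^*}$ minimize $\rho$ over $\Pkey$. Put $\zeta=\rho(\pi^*)$ and $\gamma=1/(256s)$.

\begin{theorem}
\label{thm:upper}
For every distribution $D$, Policy Patching satisfies
\[
\E\sum_{t=1}^T\Delta(x_t,a_t)=\order\Bigl(s^{3/2}\ln^2(KdT)\sqrt{(K+d)T}+s\zeta T\Bigr).
\]
In particular, $\Rreal(\Pkey)=\order\bigl(s^{3/2}\ln^2(KdT)\sqrt{(K+d)T}\bigr)$.
\end{theorem}

\begin{proof}
Call the $512s=2/\gamma$ phases with the same $\epsilon$ a \emph{stage}. The stage with $\epsilon=2^{-i}$ has the deterministic length
\[
T_i=512s\bigl((i+2)B_\epsilon+KL(2^{i+1}-1)\bigr).
\]
If $T\le T_0$, then $T\le\sqrt{T_0T}$ is within the claimed bound. Otherwise let $\epsilon_*=2^{-i_*}$ be the parameter of the stage containing round $T$. Since $T_{i_*-1}\le T$, we have
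\begin{equation}
\label{eq:last}
1/\epsilon_*\le\sqrt{T/\bigl(s(K+d)L^2\bigr)} .
\end{equation}
In particular $\epsilon_*\ge1/T$, and each phase has at most $L$ levels. Gaps are nonnegative, so we may let the last stage run to its end. Because $T_i\le6T_{i-1}$, this takes at most $7T$ rounds in all.

Let $e$ denote $\E\rho(\pi)-\zeta/\gamma$ for the current baseline. By Lemma~\ref{lem:phase} below, a phase replaces $e$ by at most $(1-\gamma)e+2\epsilon$. We claim that $e\le8\epsilon/\gamma$ throughout each stage. This is true initially and is preserved by each phase. At the end of a stage,
\[
e\le(1-\gamma)^{2/\gamma}\,\frac{8\epsilon}{\gamma}+\frac{2\epsilon}{\gamma}\le\frac{4\epsilon}{\gamma},
\]
which is the claim at the start of the next stage.

By the second part of Lemma~\ref{lem:phase}, the expected sum of gaps in stage $i$ is at most
\[
T_i\,\frac{8\epsilon+\zeta}{\gamma}+512s\cdot\frac{17KL^3}{\epsilon}
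=\order\Bigl(\frac{s^2(K+d)L^3}{\epsilon}+s\zeta T_i\Bigr).
\]
Summing over the stages and applying \eqref{eq:last} proves the theorem.
\end{proof}

For the rest of this section, fix a phase with $\epsilon\ge1/T$ and condition on its baseline $\pi$. Let $p_g$ be the probability that the tag is $g$, and ignore keywords with $p_g=0$. Define the \emph{advantage} and the \emph{upside} of an action by
\[
\adv(g,a)=\E\bigl[\Delta(x,\pi)-\Delta(x,a)\mid\text{tag}=g\bigr],
\qquad
U(a)=\sum_g p_g\max\{\adv(g,a),0\}.
\]

\begin{lemma}
\label{lem:phase}
The phase has the following properties.
\begin{enumerate}
\item $\E\rho(\pi')\le(1-\gamma)\rho(\pi)+2\epsilon+\zeta$.
\item The expected sum of gaps in Step 1 is at most $n_1\rho(\pi)+17KL^3/\epsilon$, where $n_1$ is the length of the step. In Step 3 it equals $B_\epsilon\,\E\rho(\pi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each round of Step 3 is independent of the weights held at its start. The expected sum of gaps in Step 3 is therefore $B_\epsilon\,\E\rho(\pi')$. The claim about Step 1 is proved in Lemma~\ref{lem:screen}.

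Split $\rho(\pi)=\rho_0+\rho_1$, where
\[
\rho_0=\E\bigl[\one\{x\cap S^*=\emptyset\}\Delta(x,\pi)\bigr],\qquad
\rho_1=\E\bigl[\one\{x\cap S^*\ne\emptyset\}\Delta(x,\pi)\bigr].
\]
The expert of type (ii) with $S=S^*$ lowers the expected gap of $\pi$ by at least $\rho_0-\zeta$. The expert of type (i) with $S=\{g:\adv(g,\hat a)>0\}$ lowers it by $U(\hat a)$.

By Lemma~\ref{lem:exp4}, the expected regret of Exp4 is at most $\sqrt{6B_\epsilon(d+1)\ln2}\le\epsilon B_\epsilon$. Comparing it with the average of the two experts gives
\begin{equation}
\label{eq:two}
\E\rho(\pi')\le\rho(\pi)-\tfrac12\bigl(\rho_0-\zeta+\E U(\hat a)\bigr)+\epsilon .
\end{equation}

If $x$ meets $S^*$, then $\pi^*(x)=j^*$ and the tag lies in $S^*$ with probability at least $1/s$. Since gaps are nonnegative,
\begin{equation}
\label{eq:key}
U(j^*)\ \ge\ \E\bigl[\one\{\text{tag}\in S^*\}\bigl(\Delta(x,\pi)-\Delta(x,j^*)\bigr)\bigr]\ \ge\ \frac{\rho_1}{s}-\zeta .
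\end{equation}
Lemma~\ref{lem:screen} now yields $\E U(\hat a)\ge\rho_1/(128s)-\zeta-2\epsilon$. Substituting this in \eqref{eq:two} proves the first part.
\end{proof}

Inequality~\eqref{eq:key} is the step that needs realizability. Tagging reweights the triggered contexts by unknown factors between $1/s$ and $1$. Such a reweighting preserves an improvement that is nonnegative in every context. It can cancel one that is only positive on average.

\begin{lemma}
\label{lem:trial}
Run a trial $(g,a)$ at level $\delta$ until it stops. Let $\mu=\adv(g,a)$, and let $\tau$ be the number of pairs used.
\begin{enumerate}
\item If $\mu\ge\delta$, the trial succeeds with probability at least $1/2$.
\item If $\mu\le\delta/4$, it succeeds with probability at most $e^{-L}$.
\item In all cases, $-\mu\,\E\tau\le17L/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n=32L/\delta^2$ and $h=16L/\delta=n\delta/2$. The total $Y_k$ after $k$ pairs is a sum of independent variables in $[-1,1]$ with mean $\mu$.

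If $\mu\ge\delta$, failure requires $k\mu-Y_k\ge h$ for some $k\le n$. By Lemma~\ref{lem:hoeffding}, this has probability at most $e^{-h^2/(2n)}=e^{-4L}$. If $\mu\le\delta/4$, success requires $Y_n-n\mu\ge h/2$, which has probability at most $e^{-L}$. Finally, Wald's identity gives $\mu\,\E\tau=\E Y_\tau\ge-h-1$.
\end{proof}

We next show that counting successes finds an action whose upside is within a constant factor of the best.

\begin{lemma}
\label{lem:screen}
The expected sum of gaps in Step 1 is at most $n_1\rho(\pi)+17KL^3/\epsilon$. Moreover,
\[
\E U(\hat a)\ge U(j^*)/128-2\epsilon .
\]
\end{lemma}

\begin{proof}
In Step 1, the use made of a round depends only on its tag and on past tags and rewards. We may therefore give each trial its own independent supply of rewards, drawn when it is opened. This supply determines whether the trial would succeed if it were never discarded. We call that event an \emph{ideal success}. Ideal successes of different trials are independent.

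\emph{Cost.} Given the past and the tag $g$, playing $a$ instead of following $\pi$ adds $-\adv(g,a)$ to the expected gap. A trial plays its action at most $\tau$ times, so by Lemma~\ref{lem:trial} it adds at most $17L/\delta$ in expectation. There are $KL\delta/\epsilon$ trials at level $\delta$, and at most $L$ levels. This proves the first claim.

\emph{Completion.} Call $g$ \emph{heavy} at level $\delta$ if $p_g\ge\epsilon^2/(d\delta^2)$. The other keywords have total probability at most $\epsilon^2/\delta^2$. By Lemma~\ref{lem:chernoff}, each of the following fails with probability at most $e^{-L}$:
\begin{itemize}
\item at most $2p_gKL\delta/\epsilon+L$ trials are opened on $g$ at this level;
\item at least $p_gB_\epsilon/2-L$ rounds of Step 1(b) have tag $g$.
\end{itemize}
Suppose that both hold and that $g$ is heavy, so that $L\le L^2/\delta^2\le p_gdL^2/\epsilon^2$. A trial uses at most $64L/\delta^2$ rounds. The trials on $g$ thus need at most
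\[
\frac{128p_gKL^2}{\delta\epsilon}+\frac{64L^2}{\delta^2}
\le\frac{128p_g(K+d)L^2}{\epsilon^2}\le\frac{p_gB_\epsilon}{2}-L
\]
rounds, and all of them finish.

\emph{Scores.} Let $Z(a)$ be $\epsilon/L$ times the number of ideal successes of action $a$. Define $Z'$ in the same way for $j^*$, counting only trials whose keyword is heavy at their level. For $\mu\in[-1,1]$ and $\mu_+=\max\{\mu,0\}$, summing over the levels gives
\[
\sum_\delta\delta\,\one\{\mu>\delta/4\}\le8\mu_+,\qquad
\sum_\delta\delta\,\one\{\mu\ge\delta\}\ge\frac{\mu_+-\epsilon}{2},\qquad
\sum_\delta\frac{\epsilon^2}{\delta}\le2\epsilon .
\]
Each action has $L\delta/\epsilon$ trials at level $\delta$, with keywords drawn from $p$. Lemma~\ref{lem:trial} therefore gives
\[
\E Z(a)\le8U(a)+2e^{-L}\le8U(a)+\epsilon,\qquad
\E Z'\ge\frac12\Bigl(\frac{U(j^*)-\epsilon}{2}-2\epsilon\Bigr).
\]
Apply Lemma~\ref{lem:chernoff} with $b=\epsilon/L$. Except with probability $(K+1)e^{-L}$,
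\[
Z(a)\le16U(a)+3\epsilon\ \text{ for all }a,\qquad Z'\ge U(j^*)/8-2\epsilon .
\]

There are at most $T$ levels, so all the events above hold together except with probability $(2dT+K+1)e^{-L}\le1/T\le\epsilon$. When they hold, every success counted by $Z'$ actually occurs. Since $\hat a$ has the most actual successes, $Z(\hat a)\ge Z'$. It follows that $U(\hat a)\ge U(j^*)/128-\epsilon$. When they do not hold, we still have $U(\hat a)\ge0$. Taking expectations and using $U(j^*)\le1$ finishes the proof.
\end{proof}

\section{Lower bound}
\label{sec:lb}

We now show that, without realizability, the costs of actions and keywords must multiply. As in the expert-advice lower bounds of \citet{ito24} and \citet{chase25}, we hide a learning problem in one of many places, so that finding it is nearly as hard as solving it. The hidden reward is built from parities. Their correlation with disjunctions is a familiar source of hardness in agnostic learning \citep{klivans10}.

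For $s\ge3$, define
\[
w=\lfloor d/s\rfloor,\qquad \eta=(Kd)^{-1/(s-2)},\qquad \ell=w\eta^2/4 .
\]
We will assume that
\begin{equation}
\label{eq:cond}
K\ge8^{s+3},\qquad \ell\ge\ln(Kds),\qquad T\ge Kd .
\end{equation}

\begin{theorem}
\label{thm:lower}
Under \eqref{eq:cond}, $\Ragn(\Pkey)\ge4^{-s}\sqrt{K\ell T}/46$. This holds even if the distribution of contexts is known.
\end{theorem}

\begin{proof}
Take $s$ disjoint blocks of $w$ keywords. A context consists of one keyword from each block, drawn uniformly and independently. For $v\in\{-1,1\}^d$, let $S_v=\{g:v_g=-1\}$ and
\[
\phi_v(x)=\frac1{s+1}\Bigl(\prod_{g\in x}v_g+\sum_{g'\in x}\ \prod_{g\in x\setminus\{g'\}}v_g\Bigr).
\]
All $s+1$ products equal $1$ exactly when $x\cap S_v=\emptyset$. Hence
\begin{equation}
\label{eq:phi}
\phi_v(x)=1\ \text{ if }x\cap S_v=\emptyset,\qquad
\phi_v(x)\le\frac{s-1}{s+1}\ \text{ otherwise.}
\end{equation}
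Put $\beta=2^{-s}$. For fixed $x$ and uniform $v$, we have $\E_v\phi_v(x)=0$ and $\Pr_v(x\cap S_v=\emptyset)=\beta$.

Set $\lambda=\beta\sqrt{K\ell/(128T)}$, which is at most $1$. In the instance $(j,v)$, all rewards are Bernoulli. Action $j$ has mean $(1-\lambda\phi_v(x))/2$, and every other action has mean $1/2$.

Averaged over $v$, the mean reward of $\pi_{j,S_v}$ exceeds $1/2$ by
\[
-\frac\lambda2\,\E_{v,x}\bigl[\phi_v(x)\one\{x\cap S_v\ne\emptyset\}\bigr]=\frac{\lambda\beta}{2}.
\]
Let $N_j$ be the number of times the learner plays $j$. Its expected total reward is at most $T/2+\lambda\,\E N_j/2$. By Lemma~\ref{lem:hidden} below, there is a $j$ for which $\E N_j\le\beta T/2$ on average over $v$. Some instance therefore has regret at least $\lambda\beta T/4\ge4^{-s}\sqrt{K\ell T}/46$.
\end{proof}

The lemma is stated with a little more freedom, which we use in Section~\ref{sec:reverse}.

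\begin{lemma}
\label{lem:hidden}
Assume \eqref{eq:cond}. Fix $\sigma\in\{-1,1\}$ and a constant mean for the default. In the instance $(j,v)$, let action $j$ have mean $(1+\sigma\lambda\phi_v(x))/2$, and let the other non-default actions have mean $1/2$, with Bernoulli rewards. Then for every algorithm there is a $j$ with $\E_v\E_{j,v}[N_j]\le\beta T/2$.
\end{lemma}

\begin{proof}
Let $\Pr_0$ be the law of the interaction when all non-default actions have mean $1/2$. Put $n=\lceil64T/(K\beta^2)\rceil$. By \eqref{eq:cond},
\[
n\le\frac{128T}{K\beta^2}\le\frac{\beta T}{4},\qquad \lambda^2n\le\ell .
\]
At most $T/n$ actions can be played $n$ times. So we can fix a $j$ with $\Pr_0(N_j\ge n)\le T/(Kn)\le\beta^2/64$.

Let $I_t$ indicate that round $t$ is one of the first $n$ plays of $j$, and let $y_t=\sigma(2r_t(a_t)-1)$. The likelihood ratio of instance $(j,v)$ against $\Pr_0$, stopped at the $n$th play of $j$, is
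\[
\Lambda_t(v)=\prod_{t'\le t}\bigl(1+\lambda I_{t'}y_{t'}\phi_v(x_{t'})\bigr).
\]
Write $\bar\Lambda_t=\E_v\Lambda_t(v)$ and $M_t=\E_0\bar\Lambda_t^2$. We will show that $M_T\le4$. Then Cauchy--Schwarz gives
\[
\E_v\Pr_{j,v}(N_j\ge n)=\E_0\bigl[\bar\Lambda_T\one\{N_j\ge n\}\bigr]\le\sqrt{4\beta^2/64}=\beta/4,
\]
so that $\E_v\E_{j,v}[N_j]\le n+\beta T/4\le\beta T/2$, as required.

Under $\Pr_0$, whenever $I_t=1$, the variable $y_t$ is a fair sign given the past, $x_t$ and $a_t$. Thus $\Lambda_t(v)^2(1+\lambda^2)^{-\sum_{t'\le t}I_{t'}}$ is a supermartingale. Since $\sum_tI_t\le n$, we get $\E_0\Lambda_t(v)^2\le e^\ell$, and hence
\begin{equation}
\label{eq:pair}
\E_0\bigl[\Lambda_t(v)\Lambda_t(v')\bigr]\le e^{\ell}\qquad\text{for all }v,v'.
\end{equation}

The martingale $\bar\Lambda_t$ has increments $\lambda I_ty_t\,\E_v[\Lambda_{t-1}(v)\phi_v(x_t)]$. We bound $I_t$ by $1$, which removes the dependence on the learner's choice, and use that $x_t$ is independent of the past. With $v,v'$ independent and uniform, this gives
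\begin{equation}
\label{eq:rec}
M_t\le M_{t-1}+\lambda^2\,\E_0\E_{v,v'}\Bigl[\Lambda_{t-1}(v)\Lambda_{t-1}(v')\,\E_x[\phi_v(x)\phi_{v'}(x)]\Bigr].
\end{equation}

Let $c_i$ be the average of $v_gv'_g$ over block $i$. Expanding $\phi_v\phi_{v'}$ writes $\E_x[\phi_v\phi_{v'}]$ as an average of products with one factor for each block. All the factors lie in $[-1,1]$, and in each product at least $s-2$ of them are of the form $c_i$. So $|\E_x[\phi_v\phi_{v'}]|\le\eta^{s-2}=1/(Kd)$ whenever $\max_i|c_i|\le\eta$. By Hoeffding's inequality, the remaining pairs $(v,v')$ have probability at most $2se^{-w\eta^2/2}=2se^{-2\ell}$. Applying \eqref{eq:pair} to those pairs, \eqref{eq:rec} becomes
\[
M_t\le M_{t-1}+\lambda^2\Bigl(\frac{M_{t-1}}{Kd}+2se^{-\ell}\Bigr)
\le M_{t-1}+\frac{\lambda^2}{Kd}(M_{t-1}+2).
\]
Since $M_0=1$ and $T\lambda^2\le Kd/128$, we conclude that $M_T+2\le3e^{1/128}$, so $M_T\le4$.
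\end{proof}

\section{Analysis of tightness}
\label{sec:tight}

We first combine the two bounds, and then show that no other policy class can have a substantially larger gap.

\begin{theorem}
\label{thm:gap}
Fix $\alpha\in(0,1]$ and let $d$ be sufficiently large. Let $d^\alpha\le K\le d^{1/\alpha}$ and $s=\lceil\sqrt{\ln d}\,\rceil$. Then for every $T\ge Kd$,
\begin{align*}
\Rreal(\Pkey)&\le\order(\ln^3T)\cdot\sqrt{(K+\ln N)\,T},\\
\Ragn(\Pkey)&\ge e^{-\order(\sqrt{\ln d})}\cdot\sqrt{KT\ln N},
\end{align*}
where the constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
Here $\ln N=\Theta(d)$ and $\ln(KdT)\le2\ln T$, so the first bound follows from Theorem~\ref{thm:upper}. Both $8^s$ and $(Kd)^{2/(s-2)}$ are $e^{\order(\sqrt{\ln d})}$. Hence $\ell\ge d\,e^{-\order(\sqrt{\ln d})}$, and \eqref{eq:cond} holds for large $d$. Theorem~\ref{thm:lower} gives the second bound.
\end{proof}

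The converse is assembled from known results.

\begin{theorem}
\label{thm:limit}
For every class $\Pi$ of $N\ge2$ policies,
\[
\frac{\Ragn(\Pi)}{\Rreal(\Pi)}\le\order\bigl(\sqrt{\ln(KT)}\bigr)\cdot
\min\Bigl\{\sqrt K,\ \sqrt{\ln N},\ \frac{\Rreal(\Pi)}{\sqrt T}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $k\le K+1$ be the largest number of distinct actions that $\Pi$ takes in one context. Let $\nu\le\log_2N$ be its Natarajan dimension. This is the largest number of contexts, each with two designated actions, such that every choice among the designated actions is made by some policy.

We apply Lemma~\ref{lem:known} twice: to a single context with $k$ actions, and to $\min\{\nu,T\}$ contexts with their designated pairs. All other actions get reward $0$. Every such instance satisfies Assumption~\ref{ass:real}, so
\begin{equation}
\label{eq:easy}
\Rreal(\Pi)=\Omega\Bigl(\min\bigl\{T,\sqrt{\max\{k,\nu\}\,T}\bigr\}\Bigr).
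\end{equation}
If $\max\{k,\nu\}\ge T$, the theorem follows from $\Ragn(\Pi)\le T$.

Otherwise we use the covering argument of \citet{beygelzimer11}. Put $H=\nu\ln(2Tk^2)$ and $m=\min\{T,\lceil\sqrt{HT}\rceil\}$. Play arbitrarily for $m$ rounds, and keep one policy for each pattern of actions on the contexts seen. By Lemma~\ref{lem:natarajan}, at most $e^H$ policies are kept. By the same lemma, the one representing the best policy disagrees with it on a set of expected mass $\order(H/m)$. Run Exp4 on the kept policies, numbering the available actions in each context by $1,\dots,k$. This shows that
\[
\Ragn(\Pi)\le m+\order(TH/m)+\sqrt{2kTH}=\order\bigl(\sqrt{k\nu T\ln(KT)}\bigr).
\]
Dividing by \eqref{eq:easy} bounds the ratio by $\order(\sqrt{\min\{k,\nu\}\ln(KT)})$. Finally, $\sqrt{\min\{k,\nu\}}$ is at most a constant times each of the three terms in the minimum, the last one by \eqref{eq:easy}.
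\end{proof}

\begin{corollary}
For every policy class, $\Ragn/\sqrt T$ is at most the square of $\Rreal/\sqrt T$, times $\order(\sqrt{\ln(KT)})$. The exponent $2$ cannot be lowered. For the class of Theorem~\ref{thm:gap} with $K=d$, and any $T\ge d^2$ polynomial in $d$,
\[
\Rreal=d^{1/2+o(1)}\sqrt T,\qquad \Ragn=d^{1+o(1)}\sqrt T .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:limit}. The two rates follow from Theorem~\ref{thm:gap}, together with \eqref{eq:easy} and Lemma~\ref{lem:exp4}.
\end{proof}

\section{Reversing the trigger}
\label{sec:reverse}

One might suspect that Theorem~\ref{thm:upper} holds simply because each policy uses only one ad. This is not the reason. Let $\Prev$ consist of the policies that play $j$ when $x\cap S=\emptyset$ and play the default otherwise. These policies also use one ad each, and they split the contexts in exactly the same ways as those of $\Pkey$.

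\begin{theorem}
\label{thm:reverse}
Under \eqref{eq:cond}, $\Rreal(\Prev)\ge4^{-s}\sqrt{K\ell T}/(46(s+1))$.
\end{theorem}

\begin{proof}
Use the instances of Lemma~\ref{lem:hidden} with $\sigma=1$ and with default mean $\frac12\bigl(1+\frac{\lambda s}{s+1}\bigr)$. By \eqref{eq:phi}, the default is the best action when $x$ meets $S_v$. Otherwise $j$ is the best action, by a margin of at least $\lambda/(2(s+1))$. So Assumption~\ref{ass:real} holds for $\Prev$.

On average over $v$, there are $\beta T$ rounds in which $j$ is best. For the $j$ given by the lemma, the learner plays $j$ at most $\beta T/2$ times on average. Its regret is therefore at least $\lambda\beta T/(4(s+1))$ for some $v$.
\end{proof}

With the parameters of Theorem~\ref{thm:gap}, this is the full agnostic rate up to a subpolynomial factor. The difference between the two classes is that one keyword can certify that the ad is optimal in $\Pkey$, whereas in $\Prev$ this takes the whole context. The construction is related to that of \citet{feldman11}, who makes conjunctions look like parities to a learner that sees only correlations.

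\section{Conclusion}
\label{sec:conclusion}

Realizability can help even when the regressors say nothing beyond which action is best. It can turn the product $K\ln N$ into a sum. Up to subpolynomial factors, this is the most it can do for any policy class.

Our results are statistical. Step 3 keeps weights on $2^{d+1}$ experts, and we do not know whether a polynomial-time algorithm can achieve a gap of the same size on some class. We also do not know whether another class would reduce the factor $e^{\order(\sqrt{\ln d})}$ in Theorem~\ref{thm:gap} to a power of a logarithm.

We have determined the largest possible gap, but not the gap of each class. Section~\ref{sec:reverse} shows that such a characterization must see more than the number of actions and the ways in which the policies split the contexts.

\appendix

\section{Concentration Inequalities}

\begin{lemma}
\label{lem:chernoff}
Let $Z$ be a sum of independent variables with values in $[0,b]$. Each of the events $Z\ge2\E Z+bL$ and $Z\le\E Z/2-bL$ has probability at most $e^{-L}$.
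\end{lemma}

\begin{proof}
Convexity of the exponential gives $\E e^{Z/b}\le e^{(e-1)\E Z/b}$ and $\E e^{-Z/b}\le e^{-(1-1/e)\E Z/b}$. Apply Markov's inequality, using $e-1\le2$ and $1-1/e\ge1/2$.
\end{proof}

\begin{lemma}[\citealp{hoeffding63}]
\label{lem:hoeffding}
Let $Y_k$ be the partial sums of independent variables with values in $[-1,1]$. For $h>0$,
\[
\Pr\Bigl(\max_{k\le n}(Y_k-\E Y_k)\ge h\Bigr)\le e^{-h^2/(2n)} .
\]
\end{lemma}

\section{Standard Learning Bounds}

\begin{lemma}[\citealp{auer02}; see Theorem 18.1 of \citealp{lattimore20}]
\label{lem:exp4}
Consider $k$ arms, $M$ experts and $n$ rounds, with the advice and the rewards in $[0,1]$ fixed in advance. The expected regret of Exp4 against the best expert is at most $\sqrt{2nk\ln M}$.
\end{lemma}

We apply this lemma after conditioning on the contexts, the tags, the reward vectors and the baseline's random actions.

\begin{lemma}[see the proof of Theorem 5.1 of \citealp{agarwal12}, and \citealp{auer02}]
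\label{lem:known}
Suppose that there are $m\le T$ equally likely contexts and $k\ge2$ actions, with arbitrary Bernoulli rewards. The minimax regret against the best map from contexts to actions is $\Omega(\min\{T,\sqrt{mkT}\})$.
\end{lemma}

\begin{lemma}[\citealp{natarajan89,blumer89}]
\label{lem:natarajan}
Let $\Pi$ have Natarajan dimension $\nu\ge1$ and take at most $k$ actions in each context. Then $\Pi$ has at most $(mk^2)^\nu$ patterns on any $m$ contexts. Moreover, fix $\pi^*\in\Pi$ and draw $m$ independent contexts. Among the policies that agree with $\pi^*$ on all of them, the largest probability of disagreeing with $\pi^*$ has expectation $\order(\nu\ln(2mk^2)/m)$.
\end{lemma}

\end{document}
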